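\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}{\langle}
\newcommand{\kt}{\rangle}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\begin{document}

\title{Extreme statistics of locally invariant state designs and random circuit states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest and smallest intensities of a uniformly random state in dimension $N$ have exactly known distributions, with Gumbel and Weibull limits. For $n$ qubits, $N=2^n$, we prove that these laws need far less randomness. The Gumbel law for the maximum holds for every ensemble that is invariant under one-qubit rotations and is a state design of order $(2+\delta)\ln N$ with relative error $n^{-2}$. It can fail at order $(1-\delta)\ln N$. For brickwork circuits of independent Haar-random two-qubit gates, the exact finite-$N$ joint distribution function of the maximum and minimum holds with uniform error $e^{-k}$ after depth $O(k(n+k)^2)$, for large $n$ and $k\le N^{1/30}$. Both limit laws therefore hold at depth $\gg n^2$, and depth $O(n^3)$ brings the error below any fixed power of $1/N$.
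\end{abstract}
\maketitle

Extreme values are a demanding test of a statistical model. The extremes of $N$ variables are decided by events of probability about $1/N$, and by whether such events occur together. For quantum states the standard model is the uniform, or Haar, distribution on the unit sphere. Lakshminarayan, Tomsovic, Bohigas and Majumdar \cite{LTBM} derived the distributions of its largest and smallest intensities for every $N$, obtained their Gumbel and Weibull limits, and found numerically that a chaotic system follows the finite-$N$ formulae. A Haar state of $n$ qubits, however, takes exponentially many local operations to prepare. It is natural to ask how much of this randomness the extremes require.

This letter gives two answers. For the Gumbel law, invariance under the whole unitary group can be replaced by invariance under one-qubit rotations together with approximate agreement of slightly more than $2\ln N$ moments. This number is optimal up to a factor of two. For the brickwork random circuit, a standard model of many-body chaos, the exact finite-$N$ formulae themselves become valid in polynomial time, jointly for both extremes and to any fixed order in $1/N$.

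Rigorous extensions of Ref.~\cite{LTBM} have mostly concerned random matrices. The largest entry of a Haar matrix was studied in \cite{Jiang}, and Gumbel laws for eigenvectors of Wigner matrices were recently proved in \cite{BL,BBS,Osman}. Those ensembles contain of order $N^2$ independent parameters, whereas a circuit of polynomial depth contains a power of $\ln N$. For brickwork circuits, moment bounds show that the largest intensity is $O(n/N)$ at depth $O(n^2)$ \cite{HJH,SHJ}, but do not give its fluctuations. Sen and Hunter-Jones \cite{SHJ} and Hung \cite{Hung} proved that a single intensity approaches the Porter--Thomas law, with error an inverse power of $n$ at polynomial depth. Hung treated locally invariant designs in general, and obtained exponentially small errors when there is invariance on a growing block of qubits. Even the exact law of each single intensity, though, does not determine the extremes.

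Write $|\psi\kt=\sum_x z_x|x\kt$, with $x\in\{0,1\}^n$ and $N=2^n$, and put
\[
w_x=\sqrt N z_x,\qquad y_x=|w_x|^2,\qquad L=\ln N,\qquad v_x=y_x-L .
\]
A subscript $H$ refers to the Haar state. Positive constants $c,C$ may change from line to line and never depend on $n$. For the Haar state, $\Prob_H(|z_x|^2\ge s_x\ \text{for all }x)=(1-\sum_xs_x)_+^{N-1}$. Inclusion and exclusion give, for $0\le s<t\le1$,
\begin{equation}\label{exact}
F(s,t,N):=\Prob_H\big(s\le|z_x|^2\le t\ \text{for all }x\big)
=\sum_{m=0}^N(-1)^m\binom Nm\big[1-Ns-m(t-s)\big]_+^{N-1}.
\end{equation}
The cases $s=0$ and $t=1$ are the two laws of Ref.~\cite{LTBM}. Such formulae are also classical for the random division of an interval \cite{Fisher,Darling}.

Call a random state \emph{locally invariant} if its law is unchanged by any element of $SU(2)$ acting on any one qubit. Call it a \emph{design of order $D$ with error $\epsilon$} if
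\[
\big|\E|P(\psi)|^2-\E_H|P(\psi)|^2\big|\le\epsilon\,\E_H|P(\psi)|^2
\]
for every homogeneous polynomial $P$ in the $z_x$ of degree at most $D$. This is the usual relative-error definition. Our first result concerns the maximum.

\medskip
\noindent\textbf{Theorem 1.} {\it Fix $0<\delta<1$ and let $n\to\infty$.

(i) Let $\psi$ be a locally invariant design of order $D\ge(2+\delta)L$ with error $\epsilon\le n^{-2}$. Then the points $v_x$ converge in law to the Poisson process with intensity $e^{-v}dv$, and for every real $v$,
\begin{equation}\label{gumbel}
\Prob\big(\max_x|z_x|^2\le(L+v)/N\big)\to\exp(-e^{-v}).
\end{equation}

(ii) For some $c>0$ there are locally invariant designs of order $\lfloor(1-\delta)L\rfloor$ with error $N^{-c}$ such that $\max_x|z_x|^2\ge(1+c)L/N$ with probability tending to one.}
\medskip

The difficulty in (i) is that a moment of order $L$ probes $y_x$ over a window of width $\sqrt L$, while Eq.~(\ref{gumbel}) concerns windows of width one. Also, the available moments reach only two extreme intensities at a time. Local invariance overcomes both limitations. We use it infinitesimally, as in Meckes' version of Stein's method \cite{MeckesStein}.

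Let $X_i,Y_i$ be the derivatives along the rotations $e^{i\theta\sigma^1}$, $e^{i\theta\sigma^2}$ of qubit $i$, and define
\[
\cL=\frac1{4n}\sum_i(X_i^2+Y_i^2),\qquad
\Gamma(f,g)=\frac1{4n}\sum_i(X_if\,X_ig+Y_if\,Y_ig).
\]
Local invariance gives, for smooth $f,g$,
\begin{equation}\label{parts}
\E[g\,\cL f]=-\E\,\Gamma(f,g).
\end{equation}
Let $x^i$ be $x$ with its $i$th bit flipped. Then $X_iy_x=-2\,\im(\bar w_xw_{x^i})$ and $Y_iy_x=2(-1)^{x_i}\re(\bar w_xw_{x^i})$, while $X_i^2y_x=Y_i^2y_x=2(y_{x^i}-y_x)$. With $S_x=n^{-1}\sum_iy_{x^i}$ and $T_{xx'}=\Gamma(y_x,y_{x'})$, it follows that
\begin{equation}\label{gen}
\cL y_x=S_x-y_x,\qquad T_{xx}=y_xS_x .
\end{equation}
Let $\E_G$ refer to independent standard complex Gaussians $w_x$, and put $\|P\|^2=\E_G|P|^2$. In degree $O(L)$, Haar and Gaussian second moments differ by a factor $1+O(L^2/N)$. The design condition therefore bounds a Hermitian form:
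\begin{equation}\label{transfer}
\big|\E P\bar Q-\E_GP\bar Q\big|\le2n^{-2}\|P\|\,\|Q\|
\end{equation}
for homogeneous polynomials $P(w),Q(w)$ of equal degree at most $(2+\delta)L$.

We first find the one- and two-point functions. Take $m=1$ string, or $m=2$ strings at Hamming distance at least three, and label them by $j$. Put $\ell=\lfloor L\rfloor$, $\omega=\prod_jy_j^\ell$ and $\Et[\,\cdot\,]=\E[\omega\,\cdot\,]/\E\omega$. By Eq.~(\ref{transfer}), $\E\omega\sim\ell!^m$. We claim that
\begin{equation}\label{fourth}
\Et R^4=O(n^{-2})\quad\text{for}\quad
R=\frac{y_j-\ell}{\ell},\ \ S_j-1,\ \ \frac{y_j(S_j-1)}{\ell},\ \ \frac{T_{12}}{\ell},\ \ \frac{T_{12}}{y_j}.
\end{equation}
For Gaussian $w$ this is immediate. The weighted $y_j$ are independent Gamma variables of shape $\ell+1$. The strings and their neighbors are all distinct, so given the $w_j$, both $S_j-1$ and $T_{12}/\sqrt{y_1y_2}$ are averages of $n$ independent centered variables with bounded fourth moments. In each case $\omega R^4$ is a sum of monomials $c_{PQ}P\bar Q$ with $\deg P=\deg Q\le2\ell+8$. Since $\|\prod w_x^{r_x}\|^2=\prod r_x!$, we have $\sum|c_{PQ}|\|P\|\|Q\|=O(\ell!^m)$. Equation~(\ref{transfer}) now proves the claim.

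For fixed $\theta\in\R^m$ and $r_j=\lfloor\theta_j\sqrt\ell\rfloor$, Eq.~(\ref{transfer}) also gives
\[
\Et\prod_j(y_j/\ell)^{r_j}\sim\prod_j\frac{(\ell+r_j)!}{\ell!\,\ell^{r_j}}\to e^{|\theta|^2/2}.
\]
These are values of the moment generating function of $(\sqrt\ell\ln(y_j/\ell))_j$ at points tending to $\theta$. Hence this vector is asymptotically standard normal under $\Et$, and so is the vector $u_j=(y_j-\ell)/\sqrt\ell$.

To pass to windows of width one we use elliptic regularity, in the spirit of \cite{BKR}. Equations~(\ref{parts}) and (\ref{gen}) with $g=\omega$ give, for smooth $f(u)$,
\begin{equation}\label{stat}
\Et\Big[\sum_{j,l}A_{jl}\partial_j\partial_lf+\sum_jb_j\partial_jf\Big]=0,\qquad
A_{jl}=\frac{T_{jl}}\ell,\quad b_j=\frac1{\sqrt\ell}\Big(S_j-y_j+\ell\sum_l\frac{T_{jl}}{y_l}\Big).
\end{equation}
By Eq.~(\ref{fourth}), $R_0=\sqrt\ell\,\|A-I\|+|b|$ has bounded fourth moment under $\Et$. Fix a nonzero $\kappa\ge0$ in $C_c^\infty(\R^m)$. Put $\kappa_\ell(u)=\ell^{m/2}\kappa(\sqrt\ell u)$ and $\rho(p)=\Et\kappa_\ell(u-p)$. With $f(u)=\kappa_\ell(u-p)$, Eq.~(\ref{stat}) reads
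\[
\nabla^2\rho=\nabla\cdot\mathbf V,\qquad
\mathbf V(p)=\Et\big[(A-I)\nabla\kappa_\ell(u-p)+b\,\kappa_\ell(u-p)\big].
\]
Both $\rho$ and $\mathbf V$ are smooth and compactly supported.

Let $\Theta$ be $\ell^{m/2}$ times the supremum, over cubes of side $\ell^{-1/2}$, of the weighted probability that $u$ lies in the cube. Up to constants depending on $\kappa$, $\Theta$ equals $\sup\rho$. H\"older's inequality gives
\[
|\mathbf V(p)|^4\le C\Theta^3\,\Et\big[R_0^4\,\ell^{m/2};\ |u-p|\le C/\sqrt\ell\,\big],
\]
so $\|\mathbf V\|_4\le C\Theta^{3/4}$. The Riesz transforms are bounded on $L^4(\R^m)$, so $\|\nabla\rho\|_4\le C\Theta^{3/4}$ as well. By Morrey's inequality, $\rho$ is H\"older continuous with exponent $1-m/4$ and constant $C\Theta^{3/4}$. As $\int\rho=\int\kappa$, this forces $\Theta\le C+C\Theta^{3/4}$. Thus $\Theta$ is bounded and the functions $\rho$ are equicontinuous. They therefore converge locally uniformly to $\int\kappa$ times the standard normal density.

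Evaluate $\rho$ at $p_j=(L-\ell)/\sqrt\ell$. By Stirling's formula, $(L+v)^\ell/\ell!\sim Ne^v/\sqrt{2\pi\ell}$ uniformly for bounded $v$. Taking $\kappa=fe^{-\sum v_j}$, we obtain for every $f\ge0$ in $C_c^\infty(\R^m)$
\begin{equation}\label{local}
N^m\,\E f(v_1,\dots,v_m)\to\int f(v)\,e^{-\sum_jv_j}\,dv .
\end{equation}
This holds along every sequence of admissible strings, and hence uniformly. The bound on $\Theta$ for $m=1$ also gives $\Prob(y\le y_x\le y+1)\le CN^{-1}(L/y)^\ell$. Summing over unit intervals,
\begin{equation}\label{tail}
\limsup_{n\to\infty}\sum_x\Prob(v_x>K)\le Ce^{-K}\qquad(K\ge1).
\end{equation}
Pairs at distance one or two are negligible. There are at most $Nn^2$ of them, and Eq.~(\ref{transfer}) gives $\E[y_x^\ell y_{x'}^\ell(1+T_{xx'}^2)]\le n^C\ell!^2$. For fixed $K$, their total contribution to $\sum_{x\ne x'}\E[1+T_{xx'}^2;\ v_x,v_{x'}\ge-K]$ is therefore $O(n^C/N)$.

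Next we show that two-point information is enough for a Poisson limit. The idea is that random rotations move the extreme points like independent Brownian motions with drift. It follows Liggett's analysis of such systems \cite{Liggett} and its use for extremes by Biskup and Louidor \cite{BiskupLouidor}. Fix $h\ge0$ in $C_c^\infty(\R)$, and put $\Psi=\exp[-\sum_xh(v_x)]$ and $\Psi_x=e^{h(v_x)}\Psi\le1$. For $g\in C_c^\infty(\R)$, Eq.~(\ref{parts}) gives
\begin{equation}\label{mecke}
\sum_x\E\,\Psi_x\Big[\frac{y_xS_x}Lg''(v_x)+\frac{S_x-y_x}Lg'(v_x)\Big]
=\sum_{x\ne x'}\E\,\Psi_x\,g'(v_x)h'(v_{x'})\frac{T_{xx'}}L .
\end{equation}
For a compact interval $\mathcal I$, Eq.~(\ref{fourth}) and Stirling's formula imply
\[
\sum_x\E[(S_x-1)^4;\ v_x\in\mathcal I]=O(n^{-3/2}),\qquad
\sum_{x,x'}\E[(T_{xx'}/L)^4;\ v_x,v_{x'}\in\mathcal I]=O(n^{-1}),
\]
where the second sum is over pairs at distance at least three. The mean numbers of points and pairs in $\mathcal I$ are bounded, by Eq.~(\ref{local}). H\"older's inequality then shows that the right side of Eq.~(\ref{mecke}) tends to zero, and that the bracket on the left may be replaced by $g''-g'$.

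Consider the measures $\sum_x\E[\Psi_x;\ v_x\in dv]$. Take a subsequence along which they converge vaguely to $\nu$ and $\E\Psi$ converges. We have shown that $\nu''+\nu'=0$ as a distribution, and Eq.~(\ref{local}) gives $0\le\nu\le e^{-v}dv$. Hence $\nu=\nu_0e^{-v}dv$ for a constant $\nu_0$. To find it, fix a nonzero test function $f\ge0$ and let
\[
\mathcal Z_K=\sum_xf(v_x+K)\Big/\int f(v+K)e^{-v}dv .
\]
Equation~(\ref{local}) for $m=1,2$ gives $\lim\E(\mathcal Z_K-1)^2=O(e^{-K})$. For large $K$ the supports of $f(\cdot+K)$ and $h$ are disjoint, so $\nu_0=\lim\E[\Psi\mathcal Z_K]=\lim\E\Psi+O(e^{-K/2})$. Thus $\nu_0=\lim\E\Psi$.

Apply this with $\tau h$ in place of $h$. The function $G_n(\tau)=\E\exp[-\tau\sum_xh(v_x)]$ satisfies
\[
G_n'(\tau)=-G_n(\tau)\int he^{-\tau h}e^{-v}dv+o(1)
\]
for each $\tau\in[0,1]$, with a uniformly bounded error. Integrating gives $G_n(1)\to\exp[-\int(1-e^{-h})e^{-v}dv]$, the Laplace functional of the Poisson process. Equation~(\ref{tail}) excludes points escaping to $+\infty$, and Theorem 1(i) follows.

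For (ii) we raise the variance slightly on a small, randomly oriented subspace. Let $D=\lfloor(1-\delta)L\rfloor$, fix a small $\alpha>0$, and put $a=3\alpha^2/(2\ln2)$ and $\mu=(1+\delta/2)a$. Take independent uniform unit vectors $\mathbf e_i\in\R^3$, and let $\Pi$ be the spectral projector of $\sum_i\mathbf e_i\cdot\boldsymbol\sigma_i$ on $[\alpha n,\infty)$. With $\mathbf g$ an independent standard complex Gaussian vector, set $\phi=(1+\mu\Pi)^{1/2}\mathbf g$. Let $\psi=\phi/|\phi|$, with its law reweighted by $|\phi|^{2D}/\E|\phi|^{2D}$. This state is locally invariant. Its moment $\E(|\psi\kt\br\psi|)^{\otimes D}$ is proportional to the restriction of $\E(1+\mu\Pi)^{\otimes D}$ to symmetric tensors.

For $\beta>0$ we have $\Pi\le e^{-\beta\alpha n}\bigotimes_ie^{\beta\mathbf e_i\cdot\boldsymbol\sigma_i}$. On a spin-$j$ component, $\E(e^{\beta\mathbf e\cdot\boldsymbol\sigma})^{\otimes r}$ is the scalar $\sinh[(2j+1)\beta]/[(2j+1)\sinh\beta]$, which is at most $e^{(r+1)^2\beta^2/6}$. Optimizing $\beta$ gives $\|\E\Pi^{\otimes r}\|\le N^{-ar^2/(r+1)^2}$. Choose $r_0$ with $r_0^2/(r_0+1)^2\ge1-\delta/4$. Splitting the binomial expansion at $r_0$,
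\[
\big\|\E(1+\mu\Pi)^{\otimes D}-1\big\|\le Cn^{r_0}N^{-a/4}+e^{\mu D}N^{-a(1-\delta/4)}\le N^{-c}.
\]
This is the design property in degree $D$, and partial traces give the lower degrees. It also shows that $\E|\phi|^{2D}\sim\E|\mathbf g|^{2D}$. Since $|\phi|\ge|\mathbf g|$ and $|\mathbf g|^{2D}/\E|\mathbf g|^{2D}\to1$ in mean square, the weight tends to one in mean and can be ignored. Also $|\phi|^2/N\to1$ in probability, because $\operatorname{tr}\Pi=o(N)$.

Now consider the strings with $\sum_i(-1)^{x_i}(\mathbf e_i)_3\ge(\alpha+\alpha^2)n$. Conditionally on the $\mathbf e_i$, the G\"artner--Ellis theorem applies to this sum with limiting cumulant function $\int_0^1\ln\cosh(\beta u)\,du=\beta^2/6+O(\beta^4)$. There are thus $N^{1-a+O(\alpha^3)+o(1)}$ such strings. For each of them, Chebyshev's inequality gives $\br x|1-\Pi|x\kt=O(1/n)$. With probability tending to one, $\phi_x=\sqrt{1+\mu}\,\mathbf g_x+O(1)$ for all of them at once. Therefore
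\[
\max_xy_x/L\ge(1+\mu)\big(1-a-O(\alpha^3)\big)-o(1)=1+\delta a/2-O(\alpha^3)-o(1).
\]
For small $\alpha$ this proves (ii).

Theorem 1 applies to circuits of nearly linear depth. Schuster, Haferkamp and Huang \cite{SHH} constructed one-dimensional random circuits that are designs of order $D$ with relative error $\epsilon$ at depth $O(D\log^7\!D\,\log(nD/\epsilon))$. A final layer of Haar one-qubit gates preserves this property and supplies local invariance. The output then obeys Eq.~(\ref{gumbel}) at depth $O(n\log^8n)$.

The minimum lives on the much finer scale $y_x\sim1/N$, and the finite-$N$ corrections in Eq.~(\ref{exact}) are also exponentially small in $n$. To reach both we turn to a specific dynamical system. One period of the brickwork circuit on an open chain applies independent Haar gates from $U(4)$ to the pairs $(1,2),(3,4),\dots$, and then to $(2,3),(4,5),\dots$. Let $U$ consist of $d$ independent periods; we call $d$ the depth. Let $\psi=U\psi_0$, where $\psi_0$ is any fixed unit vector.

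\medskip
\noindent\textbf{Theorem 2.} {\it There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, every integer $1\le k\le N^{1/30}$, and every depth $d\ge Ck(n+k)^2$,
\begin{equation}\label{main}
\sup_{0\le s<t\le1}\Big|\Prob\big(s\le|z_x|^2\le t\ \text{for all }x\big)-F(s,t,N)\Big|\le e^{-k}.
\end{equation}}

Equation~(\ref{exact}) factorizes as $F(s,t,N)=(1-Ns)^{N-1}F\big(0,\frac{t-s}{1-Ns},N\big)$ for $s<1/N$. Hence, whenever $d/n^2\to\infty$, the variables $N\max|z_x|^2-L$ and $N^2\min|z_x|^2$ converge to independent Gumbel and exponential (Weibull) variables. For any fixed $K$, depth $C_Kn^3$ makes the error at most $N^{-K}$. The exact means $N^{-1}\sum_{j\le N}1/j$ and $N^{-2}$ of Ref.~\cite{LTBM} then hold to the same accuracy.

The proof uses the constant spectral gap established by Baer and Haah \cite{BH}, which sharpens \cite{BHH,CHH}. It states that for an absolute $\gamma>0$, all $n\ge2$ and all $q,d\ge1$,
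\begin{equation}\label{gap}
\big\|\E\,U^{\otimes q}\otimes\bar U^{\otimes q}-\E_H\,U^{\otimes q}\otimes\bar U^{\otimes q}\big\|\le e^{-\gamma d}
\end{equation}
in operator norm. Define $\chi(\xi)=\E\exp(i\sqrt N\,\re\br\xi|\psi\kt)$ for $\xi\in\mathbb C^N$. The main step is an estimate valid at all frequencies: for integers $M_0\le M\le N^{1/10}$, with $M_0$ an absolute constant,
\begin{equation}\label{fourier}
d\ge CM(n+\sqrt M)\quad\Longrightarrow\quad\sup_{\xi\in\mathbb C^N}|\chi(\xi)-\chi_H(\xi)|\le e^{-cM}.
\end{equation}

Low frequencies are controlled by moments, as in \cite{SHJ,Hung}. Write $\xi=\lambda\hat\xi$ with $|\hat\xi|=1$, and put $X=\sqrt N\br\hat\xi|\psi\kt$. Then $\E_H|X|^{2j}\le j!$, and by Eq.~(\ref{gap}) the circuit moment differs from the Haar moment by at most $N^je^{-\gamma d}$. The phase of $X$ is uniform, so the Taylor terms of $\chi=\E\cos(\lambda\,\re X)$ are $(-\lambda^2/4)^j\E|X|^{2j}/j!^2$. The remainder is bounded by the first omitted term. For an integer $m\ge1$ and $\lambda^2\le m$, keeping the terms $j<2m$ gives $|\chi-\chi_H|\le2(e/8)^{2m}+N^{2m}e^{m/4-\gamma d}$. Thus for $d\ge Cnm$,
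\begin{equation}\label{low}
|\chi(\xi)-\chi_H(\xi)|\le e^{-m}\quad(|\xi|^2\le m),\qquad\E|X|^{2j}\le2\,j!\quad(j\le m).
\end{equation}
We also need the bound
\begin{equation}\label{haar}
|\chi_H(\xi)|\le e^{-c\min(|\xi|^2,N)}+2e^{-cN}.
\end{equation}
To see it, rotate $\xi$ to have equal components and average over phases. This gives $\chi_H=\E_H\prod_xJ_0(|\xi|\sqrt{y_x/N})$, where the Bessel function obeys $|J_0(u)|\le e^{-c\min(u^2,1)}$. Under the Haar law $y_x=NE_x/\sum_{x'}E_{x'}$, with independent unit exponentials $E_x$. So at least $N/4$ of the $y_x$ exceed $1/2$, except with probability $2e^{-cN}$, and Eq.~(\ref{haar}) follows.

For high frequencies we use continuous parameters inside the circuit. Let $Z=\sigma^3$ on the first qubit. Split $U=V_1\cdots V_MV_0$ into independent blocks. The blocks $V_1,\dots,V_M$ have depth of order $n+\sqrt M$, and $V_0$ takes the remaining depth. Under the hypothesis of Eq.~(\ref{fourier}) we can arrange that $\psi_1=V_0\psi_0$ satisfies Eq.~(\ref{low}) with $m=2M$, and that for $j\ge1$ and all fixed unit vectors $\varphi,\varphi'$,
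\begin{equation}\label{mix}
\Prob\Big(|\br\varphi|V_jZV_j^\dagger|\varphi'\kt|>\frac1{2M}\Big)\le e^{-4\sqrt M}.
\end{equation}
Indeed, this matrix element is a $2$-Lipschitz function of $V_j$ with Haar mean zero. By concentration on $U(N)$ \cite{MeckesBook}, its absolute Haar moment of order $2q$ is at most $(Cq/N)^q$. Since $Z$ has Hilbert--Schmidt norm $\sqrt N$, Eq.~(\ref{gap}) shows that the moment for a block of depth $Cnq$ differs from this by at most $N^{-q}$. Take $q=\lceil8\sqrt M/L\rceil$, so that $nq=O(n+\sqrt M)$. Markov's inequality bounds the probability by $(CqM^2/N)^q\le N^{-q/2}\le e^{-4\sqrt M}$.

For $\zeta\in\mathbb C^M$ define the entire functions
\[
f(\zeta)=\sqrt N\,\br\hat\xi|V_1e^{i\zeta_1Z}\cdots V_Me^{i\zeta_MZ}|\psi_1\kt,\qquad
\Phi(\zeta)=\tfrac12\big[f(\zeta)+\overline{f(\bar\zeta)}\big].
\]
A Haar gate absorbs a rotation, so
\begin{equation}\label{absorb}
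\chi(\lambda\hat\xi)=\E\,e^{i\lambda\Phi(\theta)}\qquad\text{for every }\theta\in\R^M .
\end{equation}
We shall average over a small cube of angles and deform it into the complex domain. This requires that $\Phi$ be bounded there and that many of its derivatives be of order one.

For the bound on $\Phi$, let all $|\zeta_j|\le2/\sqrt M$, and apply the factors in $f$ to $\br\hat\xi|$ from left to right. Step $j$ multiplies the squared norm by
\[
\cosh(2\,\im\zeta_j)-r_j\sinh(2\,\im\zeta_j)\le\exp\big(8/M+4|r_j|/\sqrt M\big).
\]
Here $r_j=\br\varphi|V_jZV_j^\dagger|\varphi\kt\in[-1,1]$, with $\varphi$ a unit vector determined by $V_1,\dots,V_{j-1}$. By Eq.~(\ref{mix}), the $M$th power of this factor has conditional mean at most $C$. Averaging also over $\psi_1$ gives $\E|f(\zeta)|^{2M}\le2C^MM!$. By the submean inequality, the supremum of $|f|^{2M}$ on the polydisc of radius $1/\sqrt M$ is at most $4^M$ times its average on the polydisc of radius $2/\sqrt M$. Hence, for an absolute constant $B$, with probability at least $1-e^{-M}$,
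\begin{equation}\label{sup}
|\Phi(\zeta)|\le B\sqrt M\qquad\text{whenever }\max_j|\zeta_j|\le1/\sqrt M .
\end{equation}

The derivatives at the origin are $g_j=\partial_j\Phi(0)=\sqrt N\,\re\br\xi_j|\psi_1\kt$, with unit vectors
\[
\br\xi_j|=i\br\hat\xi|V_1\cdots V_jZV_{j+1}\cdots V_M .
\]
For $l<j$, the overlap $\br\xi_l|\xi_j\kt$ has the form in Eq.~(\ref{mix}), with $\varphi,\varphi'$ determined by $V_1,\dots,V_{j-1}$. Call $j$ good if $|\br\xi_l|\xi_j\kt|\le1/(2M)$ for all $l<j$. Given the earlier blocks, $j$ fails to be good with probability at most $Me^{-4\sqrt M}$. So at least $M/2$ indices are good, except with probability $2^M(Me^{-4\sqrt M})^{M/2}\le e^{-M}$. The Gram matrix of the good $\xi_j$ has its spectrum in $[1/2,3/2]$.

We now compare with sparse random signs, a device going back to Hal\'asz \cite{Halasz}. For real $g$,
\[
\Omega(g):=\int_0^1e^{-|g|u}du\le\frac{5+\cos g}6 .
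\]
This holds because $\Omega\le1-|g|/3$ for $|g|\le1$ and $\Omega\le2/3$ otherwise. The right side is the mean of $e^{i\eta g}$, where $\eta=\pm1$ with probability $1/12$ each and $\eta=0$ otherwise. Take independent copies $\eta_j$ for the good indices. Given $V_1,\dots,V_M$, the mean of $\prod_j\Omega(g_j)$ is then at most the average over $\eta$ of the characteristic function of $\psi_1$ at $\sum\eta_j\xi_j$. The squared length of this vector lies between $\frac12\sum\eta_j^2$ and $3M/2$. Equations~(\ref{low}) and (\ref{haar}) give
\begin{equation}\label{grad}
\E\prod_{j=1}^M\Omega(g_j)\le e^{-M}+e^{-2M}+2e^{-cN}+\Big(\frac{5+e^{-c/2}}6\Big)^{M/2}\le e^{-c_1M}
\end{equation}
for an absolute $c_1>0$.

Fix $r=\min\{1/4,\,c_1/(32B)\}$, put $\varrho=r/\sqrt M$, and suppose that Eq.~(\ref{sup}) holds. Consider the derivative of $\Phi$ along any vector whose entries have modulus at most one. By Cauchy's estimate it is bounded by $2BM$ on the polydisc of radius $1/(2\sqrt M)$. Schwarz's lemma then gives
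\[
\sum_j|\partial_j\Phi(\zeta)-g_j|\le8BrM\le c_1M/4\qquad(\max_j|\zeta_j|\le\varrho).
\]
For $\lambda\varrho\ge1$, deform each segment $-\varrho\le\theta_j\le\varrho$ into the path
\[
\zeta_j=\varrho u_j+\frac i\lambda\,\mathrm{sign}(g_j)(1-|u_j|),\qquad-1\le u_j\le1 .
\]
It has the same endpoints and stays in $|\zeta_j|\le\varrho$. Since $\Phi$ is real on $\R^M$, integrating its gradient from $\re\zeta$ to $\zeta$ gives $\lambda\,\im\Phi(\zeta)\ge\sum_j|g_j|(1-|u_j|)-c_1M/4$. Cauchy's theorem in each variable yields
\[
\bigg|\frac1{(2\varrho)^M}\int_{[-\varrho,\varrho]^M}e^{i\lambda\Phi(\theta)}d\theta\bigg|
\le\Big(1+\frac1{\lambda^2\varrho^2}\Big)^{M/2}e^{c_1M/4}\prod_j\Omega(g_j).
\]
For a large absolute $\Lambda$ and all $\lambda^2\ge\Lambda M$, the first factor is at most $e^{c_1M/4}$. Equations~(\ref{absorb})--(\ref{grad}) then give $|\chi(\lambda\hat\xi)|\le e^{-M}+e^{-c_1M/2}$, and Eq.~(\ref{haar}) bounds $\chi_H$ in the same range. For $\lambda^2\le\Lambda M$, apply Eq.~(\ref{low}) to the whole circuit with $m=\lceil\Lambda M\rceil$. This proves Eq.~(\ref{fourier}).

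It remains to transfer the inclusion and exclusion behind Eq.~(\ref{exact}). The event in Eq.~(\ref{main}) says that every $w_x$ lies in the annulus $\alpha\le|w|\le\beta$, where now $\alpha^2=Ns$ and $\beta^2=Nt$. Assume first that
\begin{equation}\label{range}
\alpha^2\le2k/N,\qquad\beta^2\ge\ln(N/2k).
\end{equation}
Let $\Delta=e^{-k}/N$. Define $G_\pm$ as the indicator of $\{\alpha\mp\Delta\le|w|\le\beta\pm\Delta\}$ convolved with the uniform density on the disc of radius $\Delta$. The indicator of the event lies between $\prod_xG_-(w_x)$ and $\prod_xG_+(w_x)$. These products differ only if some $|w_x|$ is within $2\Delta$ of $\alpha$ or $\beta$. Under the Haar law, $j<N$ distinct intensities have joint density at most
\begin{equation}\label{density}
\Big(1-\sum_{l\le j}y_l/N\Big)_+^{N-j-1}\le e^{j+1}e^{-\sum_ly_l}.
\end{equation}
In particular $|w_x|$ has density at most $e^2$. The Haar means of the two products therefore differ by at most $8e^2N\Delta\le60e^{-k}$.

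Let $h=1-G_\pm$, and let $\mathcal S_j$ be the $j$th elementary symmetric polynomial in the numbers $h(w_x)\in[0,1]$. The Bonferroni inequalities give
\[
\Big|\prod_xG_\pm(w_x)-\sum_{j<J}(-1)^j\mathcal S_j\Big|\le\mathcal S_J .
\]
By Eq.~(\ref{range}), $N\int_0^\infty h(\sqrt y)e^{-y}dy\le4k+4N\Delta\le8k$. With $J=200k$, Eq.~(\ref{density}) gives $\E_H\mathcal S_J\le e^{J+1}(8k)^J/J!\le e^{-k}$.

By Plancherel's theorem and the Cauchy--Schwarz inequality, the convolution $G_\pm$ is the Fourier transform of a complex measure of total variation at most $(\beta+\Delta)/\Delta$. For $h$ the corresponding bound is $\mathcal K=3N^{3/2}e^k$. Inserting this representation in each factor and using Eq.~(\ref{fourier}),
\[
|\E\mathcal S_j-\E_H\mathcal S_j|\le\binom Nj\mathcal K^je^{-cM}.
\]
Consequently
\[
\Big|\E\prod_xG_\pm(w_x)-\E_H\prod_xG_\pm(w_x)\Big|\le2e^{-k}+e\,(N\mathcal K)^Je^{-cM}\le3e^{-k}
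\]
when $M$ is a sufficiently large constant multiple of $k(n+k)$. For large $n$ this $M$ lies in $[M_0,N^{1/10}]$, even with $k$ as large as $N^{1/30}+5$. The depth required by Eq.~(\ref{fourier}) is $O(k(n+k)^2)$. The error in the range (\ref{range}) is thus at most $63e^{-k}$.

Outside this range both probabilities are small. We have $\Prob_H(\min y_x\ge2k/N)=(1-2k/N)^{N-1}\le e^{-k}$. Also, $\sum_xE_x$ is independent of the $y_x$, and is at most $N$ with probability at least $1/2$. Hence
\[
\Prob_H\big(\max y_x\le\ln(N/2k)\big)\le2\,\Prob\big(\max E_x\le\ln(N/2k)\big)\le2e^{-2k}\le e^{-k}.
\]
These two events belong to the range (\ref{range}), so their circuit probabilities are at most $64e^{-k}$. Every event outside the range is contained in one of them. Replacing $k$ by $k+5$ completes the proof of Theorem 2.

In summary, for locally invariant ensembles with relative error $n^{-2}$, the design order that guarantees the Gumbel law lies between $\ln N$ and $2\ln N$, to leading order. For brickwork circuits, the exact finite-$N$ laws of both extremes hold to any fixed order in $1/N$ after depth $O(n^3)$. We have not determined the sharp constant in the first statement, and we do not claim that the depths in the second are optimal.

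\end{document}
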